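# Conditional mode regression with a vector response: lattice hardness under unimodal noise and global convergence under generalized concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional mode regression is usually computed by local optimization of a nonconcave kernel objective. We ask when the regression function itself can be found in polynomial time. The model is linear, with bounded covariates and coefficients and a response of fixed dimension $q$. The noise density $p$ may depend on the covariate. It is smooth and has a well-separated mode, with polynomially bounded regularity constants. Its shape is described by an index $s\ge1$ for which $p^{-s}$ is convex. Log-concave densities allow $s=1$, and every finite $s$ implies unimodality.

We prove that the conjugate gradient methods MHS\* and MPRP\*, with damping parameters above one and a penalized Cauchy kernel objective, recover the regression function from any start in the parameter ball. This holds for every covariate distribution, at a cost polynomial in $s$ and the other parameters. Our main result is a converse. Assume that continuous learning with errors is hard. Then, for every $q\ge2$ and every $s$ growing superpolynomially in the number of covariates, no polynomial-time algorithm recovers the regression function, although polynomially many samples suffice statistically.

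**Keywords:** Conditional mode regression; Conjugate gradient method; Global convergence; Unimodality; Computational lower bound.

## 1 Introduction

The mode is a natural regression target when the noise is skewed or heavy tailed. We consider $n$ independent observations from the model
$$Y=W^*X+e,\qquad X\in\mathbb R^N,\quad Y\in\mathbb R^q, \tag{1}$$
where the density $p_x$ of $e$ given $X=x$ is largest at the origin. The conditional mode is $\theta(x)=W^*x$, and the error of a predictor is
$$\mathcal R(\hat\theta)=\mathbb E\|\hat\theta(X)-\theta(X)\|^2 .$$
We write $\mathcal R(W)$ when $\hat\theta(x)=Wx$. Vectors carry the Euclidean norm and coefficient matrices the Frobenius norm.

The usual estimator maximizes
$$Q_n(W)=\frac1n\sum_{i=1}^nK_h(Y_i-WX_i), \tag{2}$$
where $K_h$ is a kernel of bandwidth $h$. It goes back to Lee [9] and was developed by Kemp and Santos Silva [8] and by Yao and Li [17]. Kemp, Parente, and Santos Silva [7] treated vector responses. The function $Q_n$ is not concave, and Yao and Li point out that their algorithm need not find its global maximizer. For a scalar response, Ota, Kato, and Hara [13] avoid this difficulty by assuming a linear quantile model instead.

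Yacine and Abd Elhamid [16] approached conditional mode estimation with conjugate gradient (CG) methods. To minimize a function $f$, with $g_k=\nabla f(W_k)$ and matrices read as vectors, they iterate
$$W_{k+1}=W_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0. \tag{3}$$
The step satisfies the strong Wolfe conditions
$$f(W_{k+1})\le f(W_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{4}$$
where $0<\delta<\sigma<1$. Their two coefficients are
$$\beta_k^{MHS^*}=\frac{\|g_{k+1}\|^2-\eta\,\frac{|g_{k+1}^Td_k|\,|g_{k+1}^Tg_k|}{\|d_k\|\|g_k\|}}{d_k^T(g_{k+1}-g_k)+\xi\|d_k\|\|g_{k+1}\|},\qquad
\beta_k^{MPRP^*}=\frac{\|g_{k+1}\|^2-\eta\,\frac{|g_{k+1}^Td_k|\,|g_{k+1}^Tg_k|}{\|d_k\|\|g_k\|}}{\|g_k\|^2+\xi\|d_k\|\|g_{k+1}\|}. \tag{5}$$
They proved that $\liminf\|g_k\|=0$. They then applied both methods to a kernel estimator of the conditional mode of a vector response, in a linear and in a parabolic model.

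A small gradient does not by itself show that the mode has been found. It is natural to hope that unimodal noise closes this gap, because $\mathbb E\,p_X((W-W^*)X)$ is then nondecreasing along every segment leading to $W^*$.

The negative results that we know do not test this hope. Luo, Musco, and Widdershoven [10] proved NP-hardness for the mode of a box kernel estimate, with worst-case data in growing dimension. The statistical query lower bounds for regression in [3, 5] place no shape restriction on the outliers. On the positive side, Diakonikolas, Park, and Tzamos [6] recover a scalar regression in polynomial time when each label is exact with probability above one half.

We show that, under a standard lattice hypothesis, the hope fails for a response with two or more coordinates. We also identify the quantitative form of unimodality under which the methods (5) succeed.

Section 2 gives the objective, the algorithms and their descent property. Section 3 proves convergence to the regression function. Section 4 constructs a family of unimodal test problems, and Section 5 proves that they are hard. Section 6 concludes.

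## 2 Modified objective and algorithms

Throughout, $q$ is fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q$ and may change from line to line.

### 2.1 Main contributions

We take for $K_h$ the Cauchy density, and we add a penalty:
$$K_h(y)=\frac{c_qh}{(h^2+\|y\|^2)^{(q+1)/2}},\qquad f(W)=-Q_n(W)+K_h(0)\,(\|W\|-1)_+^2. \tag{6}$$
The heavy tail lets badly fitted observations contribute to the gradient even when the noise has light tails.

Our results concern bounded covariates and coefficients and smooth noise with a separated mode. These properties are quantified by one constant $L$ in Assumption 1. The index $s$ is defined in Assumption 2.

- MHS\* and MPRP\* with $\xi>1$, applied to (6), reach $\mathcal R\le\varepsilon^2$ from any start in the unit ball. The numbers of samples and iterations are polynomial in $s$, $L$ and $1/\varepsilon$, and do not depend on $N$ (Theorem 2).
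- Without any shape condition, the global maximizer of (2) over the unit ball is accurate with polynomially many samples (Theorem 3).
- Let $q\ge2$, $L=N^5$, and let $s$ grow superpolynomially in $N$. If continuous learning with errors is hard, no polynomial-time algorithm reaches $\mathcal R\le cN^{-1/2}$ (Theorem 5). On our instances, this is a constant fraction of the error of the zero predictor.

### 2.2 Algorithms

**Algorithm 1 (MHS\* or MPRP\* for the objective (6)).**

*Step 1.* Choose $0<\delta<\sigma<1$, $\eta\in[0,1]$, $\xi>1$ and $W_0$ with $\|W_0\|\le1$. Put $d_0=-g_0$ and $k=0$.

*Step 2.* If $\|g_k\|\le h^2$, return $W_k$.

*Step 3.* Find $\alpha_k>0$ satisfying (4), and form $W_{k+1}$.

*Step 4.* Compute $\beta_k$ from the chosen formula in (5), and $d_{k+1}$ from (3).

*Step 5.* Increase $k$ by one and return to Step 2.

### 2.3 The sufficient descent direction

The next result combines the descent argument of [16] with the standard estimate of Zoutendijk [18].

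**Theorem 1.** Let $\|X_i\|\le1$ and $0<h\le1$. The iterates of Algorithm 1 satisfy $\|W_k\|\le2$, and it stops within $C'h^{-2q-6}$ iterations, where $C'$ depends only on $q,\delta,\sigma,\xi$. Step 3 can be implemented so that the same bound holds for the total number of gradient evaluations.

*Proof.* The numerator in (5) lies in $[0,\|g_{k+1}\|^2]$. If $d_k$ is a descent direction, (4) gives $d_k^T(g_{k+1}-g_k)>0$. Both formulas therefore satisfy $|\beta_k|\|d_k\|\le\|g_{k+1}\|/\xi$. By induction,
$$-g_k^Td_k\ge(1-1/\xi)\|g_k\|^2,\qquad\|d_k\|\le(1+1/\xi)\|g_k\|. \tag{7}$$
We have $f(W_k)\le f(W_0)<0$ and $f(W)\ge K_h(0)\big((\|W\|-1)_+^2-1\big)$. Hence $\|W_k\|\le2$, and the total decrease of $f$ is at most $K_h(0)=c_qh^{-q}$.

The gradient of $f$ is Lipschitz with constant $\ell=Ch^{-q-2}$. Put $A=-g_k^Td_k$. By (4), $\alpha_k\ge(1-\sigma)A/(\ell\|d_k\|^2)$, so the step lowers $f$ by at least $\delta(1-\sigma)A^2/(\ell\|d_k\|^2)$. Before termination, (7) bounds this below by a constant times $h^{q+6}$. This gives the iteration bound.

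To implement Step 3, let $\phi(\alpha)=f(W_k+\alpha d_k)$ and $\Delta=(\sigma-\delta)A/(\ell\|d_k\|^2)$. Take the first multiple $\alpha_k$ of $\Delta$ with $\phi'(\alpha_k)\ge-\sigma A$. The Lipschitz bound gives $\phi'\le-\delta A$ on $[0,\alpha_k]$, so (4) holds. Each trial lowers $f$ by at least $\delta A\Delta$, which is again at least a constant times $h^{q+6}$. ∎

## 3 Convergence analysis

We use two assumptions. Neither requires any continuity of $p_x$ in $x$.

**Assumption 1.** We have $\|X\|\le1$ and $\|W^*\|\le1$. For some $L\ge1$, every $p_x$ is $C^3$, its derivatives of orders $0$ to $3$ have norm at most $L$, and
$$\int_{\|u\|\le1}p_x(u)\,du\ge\frac1L,\qquad p_x(0)-p_x(u)\ge\frac{\min\{\|u\|^2,1\}}{L}\quad\text{for all }u. \tag{8}$$

**Assumption 2.** For some $s\ge1$, every function $p_x^{-s}:\mathbb R^q\to(0,\infty]$ is convex.

Assumption 2 is generalized concavity in the sense of Borell [1]. It becomes weaker as $s$ grows, and it always implies that the superlevel sets of $p_x$ are convex. Log-concave densities and Student densities satisfy it with $s=1$.

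Write $\tilde p_x=p_x*K_h$. Since $K_h(y)\le Ch\|y\|^{-q-1}$, for every $\rho>0$ we have
$$\int_{\|y\|\le\rho}\|y\|^2K_h(y)\,dy\le Ch\rho,\qquad\int_{\|y\|>\rho}K_h(y)\,dy\le Ch/\rho. \tag{9}$$
Under Assumption 1, symmetry of $K_h$, Taylor's formula and (9) with $\rho=1$ give
$$|\tilde p_x-p_x|\le CLh,\qquad\|\nabla\tilde p_x-\nabla p_x\|\le CLh. \tag{10}$$

**Lemma 1.** There are constants $c_0,C_0>0$, depending only on $q$, with the following property. Let Assumptions 1 and 2 hold, put $\Lambda=C_0sL^8$, and let $h\le1/\Lambda$. Then
$$-r^T\nabla\tilde p_x(r)\ge\frac{c_0h}{L}\big(\|r\|^2-\Lambda h\big)\qquad\text{for }\|r\|\le3. \tag{11}$$

*Proof.* Drop the subscript $x$. At a point with $p(u)>0$, convexity gives $u^T\nabla(p^{-s})(u)\ge p(u)^{-s}-p(0)^{-s}$. Using $s\ge1$, (8) and $p(0)\le L$, we get
$$-u^T\nabla p(u)\ge\frac{p(u)}s\Big(1-\frac{p(u)^s}{p(0)^s}\Big)\ge\frac{p(u)\min\{\|u\|^2,1\}}{sL^2}. \tag{12}$$
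This also holds where $p(u)=0$, since $\nabla p$ vanishes there.

In particular, $-r^T\nabla p(r-y)\ge-y^T\nabla p(r-y)$. Multiply by $K_h(y)$, integrate by parts over a large ball, and let its radius tend to infinity. The boundary term tends to zero, so
$$-r^T\nabla\tilde p(r)\ge\int J(y)p(r-y)\,dy,\qquad J=-\operatorname{div}(yK_h)=\frac{\|y\|^2-qh^2}{\|y\|^2+h^2}K_h .$$
The function $J$ is even, has integral zero, and satisfies $|J|\le qK_h$. We may therefore replace $p(r-y)$ by $p(r-y)-p(r)$.

Split the integral at a radius $\rho$ with $\sqrt{2q+1}\,h\le\rho\le1$. By symmetry and (9), the inner part is at least $-CLh\rho$. In the outer part $J\ge K_h/2$, and $K_h(y)\ge ch$ for $\|y\|\le4$. By (8), the unit ball with the ball of radius $\rho$ about $r$ removed has $p$-mass at least $1/L-CL\rho$. Consequently,
$$-r^T\nabla\tilde p(r)\ge h\Big(\frac cL-CL\rho-\frac{Cp(r)}\rho\Big).$$
Take $\rho=c_1L^{-2}$ with $c_1$ small. This is admissible when $C_0$ is large. For a small constant $c_2$ we obtain
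$$-r^T\nabla\tilde p(r)\ge ch/L\qquad\text{if }p(r)\le c_2L^{-3}.$$
If instead $p(r)>c_2L^{-3}$, then (12), (10) and Young's inequality give
$$-r^T\nabla\tilde p(r)\ge\frac{c\|r\|^2}{sL^5}-CLh\|r\|\ge\frac{c\|r\|^2}{2sL^5}-CsL^7h^2.$$
Since $\|r\|\le3$ and $h\le1/\Lambda$, each of these two bounds implies (11), on choosing first $c_0$ small and then $C_0$ large. ∎

We transfer this inequality to the sample by uniform convergence, in the spirit of Mei, Bai, and Montanari [12].

**Lemma 2.** Let $\|X\|\le1$. Suppose that $\phi(e,r)$ is bounded by $H$ and $H$-Lipschitz in $r$ on $\|r\|\le3$. With probability at least $1-\zeta$,
$$\sup_{\|V\|\le3}\Big|\frac1n\sum_i\phi(e_i,VX_i)-\mathbb E\phi(e,VX)\Big|\le CH\sqrt{\log(2/\zeta)/n}.$$

*Proof.* For independent random signs, Maurer's vector contraction inequality [11] states that
$$\mathbb E\sup_V\sum_i\epsilon_i\phi(e_i,VX_i)\le\sqrt2H\,\mathbb E\sup_V\sum_{i,j}\epsilon_{ij}(VX_i)_j .$$
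By the Cauchy–Schwarz inequality, the right side is at most $3H\sqrt{2qn}$. Apply symmetrization and McDiarmid's inequality to $\phi$ and to $-\phi$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\varepsilon,\zeta\in(0,1)$. Take
$$h=\frac{\varepsilon^2}{2\Lambda},\qquad n\ge Ch^{-2q-8}\log(2/\zeta).$$
With probability at least $1-\zeta$, every run of Algorithm 1 returns, within $C'h^{-2q-6}$ iterations, a matrix $W$ with $\mathcal R(W)\le\varepsilon^2$.

*Proof.* Let $\|W\|\le2$, $V=W-W^*$ and $\phi(e,r)=r^T\nabla K_h(e-r)$. The penalty in (6) is convex and is minimized at $W^*$. Hence
$$\langle\nabla f(W),V\rangle\ge\frac1n\sum_i\phi(e_i,VX_i).$$
Moreover, $\mathbb E[\phi(e,r)\mid X=x]=-r^T\nabla\tilde p_x(r)$. Apply Lemma 2 with $H=Ch^{-q-2}$, and then Lemma 1. With probability at least $1-\zeta$, for all such $W$,
$$\langle\nabla f(W),V\rangle\ge\frac{c_0h}L\big(\mathcal R(W)-\Lambda h\big)-h^2 .$$
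By Theorem 1, this applies to the returned matrix, for which the left side is at most $3h^2$. We may assume $C_0\ge4/c_0$. Then $\mathcal R(W)\le\Lambda h+4Lh/c_0\le2\Lambda h=\varepsilon^2$. ∎

A gradient evaluation costs $O(nN)$ operations, so the total cost is polynomial for fixed $q$. An exponent that grows with $q$ is to be expected, as it already appears in mode estimation without covariates [15].

The next result shows that Assumption 2 is needed only for computation.

**Theorem 3.** Let Assumption 1 hold, $\varepsilon,\zeta\in(0,1)$, $h=c\varepsilon^2/L^2$ and $n\ge Ch^{-2q-4}\log(2/\zeta)$. With probability at least $1-\zeta$, every maximizer $W$ of $Q_n$ over $\|W\|\le1$ satisfies $\mathcal R(W)\le\varepsilon^2$.

*Proof.* Apply Lemma 2 to $\phi(e,r)=K_h(e-r)$, and use (10). Uniformly on the unit ball, $Q_n(W)$ is then within $CLh$ of $\mathbb E\,p_X((W-W^*)X)$. For a maximizer, (8) gives
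$$\frac{\mathcal R(W)}{4L}\le\mathbb E\big[p_X(0)-p_X((W-W^*)X)\big]\le CLh.\qquad∎$$

## 4 A family of unimodal test problems

From now on $q\ge2$. The mode of our test problems will be $(\tau,\tau^2,0,\dots,0)$, where $\tau$ is a hidden linear function. Thus a linear model and a parabolic model are observed together.

A small peak on a fixed plateau would not be hard to find, because it shifts the conditional mean. Its low frequencies must be cancelled by a correction. A correction placed on the plateau, however, destroys unimodality. We use a convex plateau whose boundary oscillates around a parabola. The parabola then alternates between the plateau and the slope. The peak goes on the plateau, and the correction goes on the slope.

Write $z=(z_1,z_2,z')\in\mathbb R\times\mathbb R\times\mathbb R^{q-2}$. We also use the coordinates
$$u=z_1,\qquad v=(v_1,v')=(z_2-z_1^2,\,z').$$
The affine map $T_tz=(z_1-t,\ z_2-2tz_1+t^2,\ z')$ acts as $(u,v)\mapsto(u-t,v)$. **Convexity always refers to $z$, and Fourier transforms always refer to $u$.**

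Let $\Psi(r)=\int_0^{r_+}e^{-1/x}dx$. This function is smooth and convex, and it vanishes for $r\le0$. Its first two derivatives are positive for $r>0$. All its derivatives of positive order are bounded, and $\Psi'\le1$. Let $\varphi(r)=e^{-r/(1-r)}$ for $r<1$, and $\varphi(r)=0$ otherwise.

Fix two further explicit real functions:

- a smooth $2\pi$-periodic function $\chi$ with mean one, supported in $[\pi-1,\pi+1]+2\pi\mathbb Z$;
- a Schwartz function $\kappa$ whose transform $\hat\kappa(\omega)=\int\kappa(u)e^{-i\omega u}du$ equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$.

For constants $\rho,\mu\in(0,1)$, define
$$\begin{aligned}
G&=z_1^2+\|z'\|^2-z_2-\rho\cos z_1=\|v'\|^2-v_1-\rho\cos u,\\
B&=e^{-\Psi(G)},\qquad S=\mu\,\varphi(64\|z\|^2/\rho^2),\\
R(u,v)&=\chi(u)\int\kappa(u-u')S(u',v)\,du',\qquad F=B-R+S.
\end{aligned}$$
Here $B$ is the background, $S$ the peak and $R$ the correction. Let $\bar B(v)\in(0,1]$ be the average of $B(\cdot,v)$ over a period.

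Finally, let $\nu$ be the probability measure with mass $3/(2\pi^2j^2)$ at each integer $j\ne0$, together with the density $1/(16\omega^2)$ on $|\omega|\ge\frac14$.

**Lemma 3.** The constants $\rho$ and $\mu$ can be fixed so that the following hold.

(i) The function $B-R$ is positive, log-concave and at most one. It equals one on $\{G\le0\}$, and this set contains a neighborhood of the support of $S$.

(ii) We have
$$F(u,v)=\bar B(v)\Big(1+\operatorname{Re}\int\Gamma(\omega,v)e^{i\omega u}\,\nu(d\omega)\Big), \tag{13}$$
where $|\Gamma|\le\frac12$ and $|\Gamma(\omega,v)|\le C_k|\omega|^{-k}$ for every $k$.

*Proof.* We begin with (ii). Since $0\le\Psi'\le1$, we have $B/\bar B\le e^{2\rho}$. The bounds on the derivatives of $\Psi$ then give $|\partial_u^k(B/\bar B)|\le C_k\rho$ for $k\ge1$, uniformly in $(u,v)$. The Fourier coefficients $B_j(v)$ of $B/\bar B$ therefore satisfy
$$B_0=1,\qquad|B_j(v)|\le C_k\rho|j|^{-k}\quad(j\ne0).$$
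Put $\Gamma(j,v)=B_j(v)/\nu(\{j\})$. Using $k=2$, fix $\rho$ so small that these numbers have modulus at most $\frac12$.

On the support of $S$ we have $\|z\|\le\rho/8$, and hence $\|v\|\le\rho/4$. So $S-R$ vanishes for $\|v\|>\rho/4$. It is proportional to $\mu$ and is a Schwartz function of $u$, uniformly in $v$. If $\chi_j$ are the Fourier coefficients of $\chi$, then
$$\hat R(\omega,v)=\sum_j\chi_j\,\hat\kappa(\omega-j)\,\hat S(\omega-j,v).$$
For $|\omega|\le\frac14$ only $j=0$ contributes, and so $\hat R=\hat S$ there. For noninteger $\omega$, put
$$\Gamma(\omega,v)=\frac{16\omega^2\,(\hat S-\hat R)(\omega,v)}{2\pi\bar B(v)}.$$
Fourier inversion gives (13). Since $\bar B$ is bounded below on $\|v\|\le\rho/4$, the decay bounds hold, and $|\Gamma|\le\frac12$ for small $\mu$.

For (i), note that $\nabla^2G=\operatorname{diag}(2+\rho\cos z_1,\,0,\,2I)$ and $\partial G/\partial z_2=-1$. Thus
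$$\nabla^2(-\log B)=\Psi''(G)\nabla G\nabla G^T+\Psi'(G)\nabla^2G$$
is positive semidefinite everywhere, and positive definite where $G>0$. On the compact set $D=\{|u-\pi|\le1,\ \|v\|\le\rho/4\}$ we have $G\ge\rho\cos1-\rho/4>0$.

The correction $R$ is supported in $\bigcup_{j\in\mathbb Z}T_{2\pi j}D$, and $B\circ T_{2\pi j}=B$. The $C^2$ norm of $R\circ T_{2\pi j}$ on $D$ is $O(\mu)$, uniformly in $j$. For small $\mu$, therefore, each $B-R\circ T_{2\pi j}$ is positive on $D$, and its logarithm has a negative definite Hessian there. The maps $T_{2\pi j}$ are affine, so the same holds for $B-R$ on every $T_{2\pi j}D$. Outside these sets $B-R=B$. This proves positivity and log-concavity.

On $\{G\le0\}$ we have $B=1$ and $R=0$. On the support of $S$ we have $G\le\rho^2/64+\rho/8-\rho/2<0$. A log-concave function that equals one on an open set has maximum one. ∎

We now define the instances. Let $m$ be large, and put $N=m+m^2$ and $M=64\pi m^{3/2}$. A quantity is called *negligible* if it is $O(m^{-k})$ for every fixed $k$, uniformly in all other variables. Let $s=s(N)$ satisfy
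$$\log s(N)/\log N\to\infty. \tag{14}$$
Then $\lambda=s^{-1/4}$ is negligible.

Fix a unit vector $w\in\mathbb R^m$. Draw $a$ from the Gaussian density $e^{-\pi\|a\|^2}$ conditioned on $\|a\|\le\sqrt m$. Put
$$X=\frac1{\sqrt2}\Big(\frac a{\sqrt m},\frac{a\otimes a}m\Big),\qquad\tau=\frac{w^Ta}{4\sqrt m},\qquad t=M\tau=16\pi m\,w^Ta,\qquad\theta=(\tau,\tau^2,0).$$
Define the affine map
$$A_ty=T_t(My_1,M^2y_2,My')=\big(M(y_1-\tau),\ M^2(y_2-\tau^2-2\tau(y_1-\tau)),\ My'\big).$$
The cutoff $\psi(y)=\varphi\big(\Psi(\|y\|^2-\tfrac14)/\Psi(\tfrac34)\big)$ is smooth and log-concave. It equals one for $\|y\|\le\frac12$ and is positive exactly on the open unit ball. Given $a$, the response $Y$ has density
$$\pi_t(y)=I_t^{-1}\,\psi(y)\,e^{-\lambda\|A_ty\|^2}F(A_ty), \tag{15}$$
where $I_t$ is the normalizing constant. We call the resulting law $\mathcal P_w$.

**Theorem 4.** For all large $m$, the law $\mathcal P_w$ follows the model (1) with conditional mode $\theta$. It satisfies Assumption 1 with $L=N^5$ and Assumption 2 with $s=s(N)$.

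*Proof.* Clearly $\|X\|\le1$. We have $\theta=W^*X$, where the nonzero rows of $W^*$ are $\frac{\sqrt2}4(w,0)$ and $\frac{\sqrt2}{16}(0,w\otimes w)$. So $\|W^*\|\le1$. Since $|\tau|\le\frac14$,
$$\|\theta\|<0.26,\qquad A_t\theta=0,\qquad\|A_ty\|\ge\tfrac M2\|y-\theta\|.$$
On the unit ball $\|A_ty\|=O(M^2)$, so the Gaussian factor in (15) differs negligibly from one.

*Normalization.* As $F\le2$, we have $I_t\le C$. The set
$$\{\|y\|\le\tfrac12,\ y_2-y_1^2-\|y'\|^2\ge\tfrac14\}$$
has fixed positive volume and lies within distance one of $\theta$. On it $G(A_ty)\le0$, so $F(A_ty)\ge1$. This gives $I_t\ge c$ and the first condition in (8).

*Separation.* We have $I_t\pi_t(\theta)=1+\mu$ and $I_t\pi_t(y)\le1+S(A_ty)$. Since $1-\varphi(r)\ge\frac12\min\{r,1\}$ for $r\ge0$,
$$\pi_t(\theta)-\pi_t(y)\ge c\min\{M^2\|y-\theta\|^2,1\}.$$
This gives the second condition in (8).

*Smoothness.* The function $e^{-\Psi}$ has bounded derivatives, and so does $S-R$ in the coordinates $(u,v)$. Evaluated at $A_ty$, the quantities $G,u,v$ have $y$-derivatives of order $j\ge1$ of size $O(M^{2j})$ on the unit ball. The derivatives of $\pi_t$ up to order three are thus $O(M^6)=O(m^9)$. This is at most $N^5$ for large $m$.

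*Shape.* The ellipsoid $\mathcal E=\{\|A_ty\|\le\rho/8\}$ lies in $\{\|y\|<\frac12\}$. Outside $\mathcal E$, the density is a product of log-concave functions, by Lemma 3(i). Hence $\pi_t^{-s}$ is locally convex in the open unit ball minus $\mathcal E$. On a neighborhood of $\mathcal E$,
$$\pi_t(y)=I_t^{-1}e^{-V(\|A_ty\|^2)},\qquad V(r)=\lambda r-\log\big(1+\mu\varphi(64r/\rho^2)\big).$$
Here $V'\ge\lambda$ and $|V''|\le C$. Since $s\lambda^2=\sqrt s\to\infty$, we have $s(V')^2+V''\ge0$ for large $m$. Thus $e^{sV}$ is increasing and convex, and $\pi_t^{-s}$ is locally convex near $\mathcal E$ as well. It is therefore convex on the open unit ball, and it is infinite outside that ball. ∎

The density (15) is a mixture of two log-concave densities with the same mode. By (12), it has no stationary point other than that mode in the interior of its support.

## 5 Hardness in conditional mode regression

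In the continuous learning with errors (CLWE) problem, one receives independent pairs $(a,b)\in\mathbb R^m\times\mathbb R/\mathbb Z$, where $a$ has density $e^{-\pi\|a\|^2}$. There are two cases.

- In the *planted* case, $b=\gamma\,w^Ta+e'\pmod1$. The unit vector $w$ is uniform and is shared by all pairs. The noise $e'\sim\mathcal N(0,\beta^2/2\pi)$ is independent of $a$.
- In the *null* case, $b$ is uniform and independent of $a$.

Bruna, Regev, Song, and Tang [2] proved the following. Let $\gamma\ge2\sqrt m$ and $\beta\in(0,1)$, with $\gamma/\beta$ polynomially bounded. Then a polynomial-time distinguisher for the two cases yields polynomial-time quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors.

**Assumption 3.** For $\gamma=2\sqrt m$ and $\beta=m^{-2}$, no polynomial-time algorithm distinguishes the two cases with error probability tending to zero.

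Rejection sampling from such pairs was used in [2], and later for halfspaces in [4, 14]. We use it to simulate all the frequencies in (13) with a single secret.

**Lemma 4.** For each fixed $k$, a polynomial-time procedure turns CLWE pairs into a sample $(X,Y)$. In the planted case with secret $w$, its law is within $O(m^{-k})$ of $\mathcal P_w$ in total variation.

*Proof.* We first treat one frequency $\omega$ with $\frac14\le|\omega|\le m$. Put $r=4|\omega|\sqrt m$ and $j=\lceil r^2\rceil$, so that $m\le r^2\le j\le17m^3$. Add $j$ fresh pairs to obtain $(\bar a,\bar b)$. Accept the sum with probability
$$\exp\big(-\pi\|\bar a\|^2(r^{-2}-j^{-1})\big),$$
and otherwise repeat. The acceptance rate is $(r^2/j)^{m/2}\ge e^{-1/2}$. Put
$$a=\operatorname{sign}(\omega)\,\bar a/r,\qquad Z=e^{\pi jm^{-4}}e^{-2\pi i\bar b}.$$
The vector $a$ has density $e^{-\pi\|a\|^2}$, whatever $\omega$ is, and $|Z|\le2$ for large $m$.

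In the planted case, $2\pi\gamma\,w^T\bar a=\omega t$, where $t=16\pi m\,w^Ta$. The summed noise is independent of $a$ and has variance $jm^{-4}/2\pi$. Hence
$$\mathbb E[Z\mid a,\omega]=e^{-i\omega t}. \tag{16}$$
For $|\omega|>m$, we draw $a$ directly from the Gaussian density and put $Z=0$.

Now draw $\omega\sim\nu$ and generate $(a,Z)$ as above. Independently, draw $y$ uniformly from the unit ball, and let $(u,v)$ be the coordinates of $(My_1,M^2y_2,My')$. Keep $(a,y)$ with probability
$$\tfrac12\,\mathbf 1\{\|a\|\le\sqrt m\}\,\psi(y)\,\bar B(v)\Big(1+\operatorname{Re}\big(\Gamma(\omega,v)e^{i\omega u}Z\big)\Big),$$
and otherwise repeat. This number lies in $[0,1]$ and is computed without knowing $w$. By (13), (16) and the decay of $\Gamma$, its conditional mean given $(a,y)$ is, up to a negligible error,
$$\tfrac12\,\mathbf 1\{\|a\|\le\sqrt m\}\,\psi(y)F(A_ty). \tag{17}$$

It remains to check that this step does not distort the law of $a$. Substitute (13) into $\int\psi(y)F(A_ty)\,dy$, and use the variables $(y_1,\,y_2-y_1^2,\,y')$. The Jacobian is one, and $v$ depends only on the last $q-1$ of these variables. In them, $\psi$ is a fixed smooth function with compact support. Repeated integration by parts shows that $\int\psi\,e^{i\omega My_1}dy_1$ is negligible for $|\omega|\ge\frac14$.

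Thus $I_t$ differs negligibly from $\int\psi\bar B\,dy$, which does not depend on $t$. Since $I_t\ge c$, the acceptance rate is bounded below. By (15) and (17), the kept pair has a law negligibly far from $\mathcal P_w$.

Stopping each rejection loop after $m$ attempts changes the law by an exponentially small amount. The quantities $\bar B$ and $\Gamma$ are given by integrals of fixed explicit smooth functions. They, and the random draws, can be computed to any prescribed inverse-polynomial accuracy in polynomial time. ∎

**Theorem 5.** Let Assumption 3 hold, fix $q\ge2$, and let $s(N)$ satisfy (14). There is a constant $c_*>0$ for which no algorithm running in time polynomial in $N$ has the following property. Given samples from any model (1) that satisfies Assumption 1 with $L=N^5$ and Assumption 2 with $s=s(N)$, it outputs, with probability at least $2/3$, a predictor $\hat\theta$ that can be evaluated in polynomial time and satisfies
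$$\mathcal R(\hat\theta)\le c_*N^{-1/2}.$$
The predictor need not be linear. The conclusion already holds for the laws $\mathcal P_w$.

*Proof.* Suppose that such an algorithm exists. We enforce its time bounds on all inputs, and choose $k$ in Lemma 4 so that the total simulation error is $o(1)$.

Draw a uniform orthogonal matrix $U$. Run the algorithm on samples produced by Lemma 4. Run it a second time using fresh CLWE pairs, each changed from $(a,b)$ to $(Ua,b)$. From the first coordinates of the two predictors, form
$$\hat w_j=\mathbb E_a\big[a\,\operatorname{sign}\hat\theta^{(j)}_1(X(a))\big],\qquad j=1,2,$$
where $a$ follows the conditioned Gaussian law. That law is rotation invariant, and its covariance is at most $I/2\pi$. In particular, $\|\hat w_j\|\le1$. Sampling estimates these vectors to accuracy $10^{-3}$ in polynomial time, with failure probability at most $1/m$. Answer "planted" if the estimate of $\hat w_1^TU^T\hat w_2$ exceeds $0.05$.

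*Null case.* The rotated pairs are independent of $U$, so $U$ is independent of $(\hat w_1,\hat w_2)$. Hence $\mathbb E(\hat w_1^TU^T\hat w_2)^2\le1/m$, and we answer "planted" with probability $O(1/m)$.

*Planted case.* The two runs have secrets $w$ and $Uw$. By Theorem 4 and Lemma 4, both succeed with probability at least $4/9-o(1)$. Then $\mathcal R(\hat\theta^{(1)})\le c_*/m$. The conditioning event $\|a\|\le\sqrt m$ has probability tending to one. Markov's inequality therefore gives, for fixed $\epsilon>0$ and large $m$,
$$\Pr_a\big(\operatorname{sign}\hat\theta_1^{(1)}\ne\operatorname{sign}w^Ta\big)\le\Pr(|w^Ta|\le\epsilon)+\frac{16m\,\mathcal R(\hat\theta^{(1)})}{\epsilon^2}\le3\epsilon+\frac{16c_*}{\epsilon^2}.$$
Choose $\epsilon$, and then $c_*$, so that this is at most $10^{-4}$.

We have $\mathbb E[a\operatorname{sign}w^Ta]=(1/\pi+o(1))w$. The Cauchy–Schwarz inequality now gives $\|\hat w_1-w/\pi\|\le0.01$. In the same way, $\|U^T\hat w_2-w/\pi\|\le0.01$. Thus $\hat w_1^TU^T\hat w_2\ge0.09$, and we answer "planted".

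These bounds hold for every $w$. Repeat the test $\lceil\log m\rceil$ times, and answer "planted" if any repetition does. Both error probabilities tend to zero, contradicting Assumption 3. ∎

For the laws $\mathcal P_w$, the zero predictor has error $\mathbb E(\tau^2+\tau^4)=\Theta(N^{-1/2})$. By Theorem 3, polynomially many samples suffice to reach any inverse-polynomial error. The obstruction in Theorem 5 is therefore computational.

**Remark.** We make no hardness claim for $q=1$. In that case a unimodal response always reveals some information about $\theta$ through moments of degree at most three, as follows.

Let Assumption 1 hold with unimodal $p_x$, and let $\theta=\theta(X)$ take more than two values. Suppose that $\mathbb E[\theta^j\mid Y]$ is constant for $j=1,2,3$. Let $t_1<t_2$, with weights $\lambda_1,\lambda_2$, be the two-point Gauss rule for the law of $\theta$, which is exact for cubics. The nonnegative function
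$$H(y,\theta)=(y-t_1)_+^2(t_2-y)_+^2\big\{\lambda_1(y-t_1)(\theta-t_1)^2+\lambda_2(t_2-y)(t_2-\theta)^2\big\}$$
satisfies $\mathbb E[(y-\theta)H(y,\theta)]=0$ for each fixed $y$. Differentiating in $y$, using the supposition, and integrating by parts gives
$$0=\mathbb E\Big[\partial_y\big((y-\theta)H\big)\big|_{y=Y}\Big]=\mathbb E\int H(y,\theta)(\theta-y)\,p_X'(y-\theta)\,dy .$$
The inner integral is nonnegative, and it is positive when $t_1<\theta<t_2$. So $\theta\notin(t_1,t_2)$ almost surely. Since $\mathbb E(\theta-t_1)(\theta-t_2)=0$, we get $\theta\in\{t_1,t_2\}$, a contradiction.

## 6 Conclusion

We studied linear conditional mode regression with a response of fixed dimension $q\ge2$, under Assumption 1 with polynomially bounded $L$. When the concavity index $s$ is polynomially bounded, MHS\* and MPRP\* with $\xi>1$ and the objective (6) find the regression function in polynomial time. When $s$ is allowed any superpolynomial growth, no polynomial-time algorithm does so, provided that CLWE is hard. In that case, no choice of CG coefficient, line search, kernel or starting point can give a polynomial-time guarantee from unimodality alone.

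The exponents in Theorem 2 have not been optimized, and the best power of $s$ remains open.
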